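# The Long Space of a Noisy Hankel Matrix: A Sharp Threshold for Consistent Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—De Moor showed that the singular value decomposition estimates the long space of a noisy matrix with an asymptotic bias. He concluded that the state sequence of a linear system cannot be estimated consistently from noisy input-output data. We show that this depends on the dimension of the noise law. Consider a system with $l$ outputs and $q$ channels in all, observed along a quasi-stationary trajectory whose rank persists in the limit. The noise is independent and identically distributed, with zero mean and finite fourth moment. Its law has dimension $d$, in a sense that covers discrete laws of finite entropy, Ahlfors regular laws, and bounded densities. For arbitrary lagged coefficients and almost every feedthrough matrix, we prove the following. If $d<l/q$, the exact signals, the long space, and the state sequence can be estimated consistently off-line, without knowledge of the noise law. If $d>l/q$, no estimator is consistent at all such trajectories, even if the system and the noise law are known. The threshold does not depend on the order of the system.**

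## I. Introduction

Subspace methods start from a tall data matrix $M=E+N$, in which $E$ is exact and rank deficient and $N$ is noise. De Moor [4] calls the row space of $E$ its *short space* and the column space its *long space*. He shows that the singular value decomposition (SVD) of $M$ recovers the first as the number of rows $p$ grows. It misses the second by canonical angles that satisfy, in the limit,

$$\cos^2\theta_i=\frac{\lambda_i}{\lambda_i+\nu^2}.\tag{1}$$

Here $\nu^2$ is the noise variance and the $\lambda_i$ are the nonzero eigenvalues of $\lim E^\top E/p$.

When $M$ is a block Hankel matrix of input-output data, the state sequence lies in the long space. For this reason [4, Sec. VII-D] states that it cannot be estimated consistently, and suggests that this settles a question of Kalman in the negative.

Formula (1) concerns one estimator. We ask how far any estimator can improve on it under the same noise assumptions. The answer uses lower and upper dimensions $d^-\le d^+$ of the noise law, which are defined, along with the model, in Section II.

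**Theorem 1:** Consider the system (2), with $m\ge1$ inputs, $l\ge1$ outputs, and $q=m+l$. Fix its lagged coefficients $R_1,\dots,R_n$ and a noise law $\mu$ satisfying Assumption 1. For Lebesgue almost every feedthrough matrix $D$, the following hold.

**(a)** If $d^+(\mu)<l/q$, the noise sequence is almost surely a measurable function of the two-sided residual sequence (4). The estimator $\hat E$ of Section III, which uses only $M$ and the rank of $E$, is consistent at every admissible trajectory. So are the resulting estimates of the long space and, in any given coordinates, of the state sequence.

**(b)** If $d^-(\mu)>l/q$, no estimator of $E$ or of the long space is consistent at every admissible trajectory, even if it may depend on $\mu$ and on the system. If $R_1,\dots,R_n$ are not all zero, the same is true of the state sequence and of the subspace that it spans.

Optimal linear estimators for this model are derived in [5], [8]. For deterministic nonlinear systems without inputs, the dependence of consistent denoising on the noise law is studied in [7].

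The results closest to part (a) concern lossless linear compression. Wu and Verdú [12] relate the number of measurements per sample to the dimension of the source, for long unstructured blocks. Barański, Gutman, and Śpiewak [3], improving on [1], consider a measure carried by a set of zero $k$-dimensional Hausdorff measure. They show that almost every linear map into $\mathbb R^k$ is injective on a set of full measure. Tasso [10] shows that singularity of the projected measures suffices. He also treats transversal families with at least as many parameters as measurements.

These theorems contain the first assertion of (a) for a static model, $n=0$. For a dynamic model, $T$ consecutive residuals are $lT$ measurements taken by a banded block Toeplitz matrix. Its number of parameters does not grow with $T$, so the theorems do not apply to long windows. Applied to a single residual, with all coefficients generic, the dimension criterion of [3] requires $d<l/(q(n+1))$. Theorem 1 removes the factor $n+1$, needs only $D$ to be generic, and shows that the resulting threshold cannot be raised. To our knowledge, no such threshold was known for a time-invariant filter.

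In Section III, we construct the estimator. Section IV contains the main step: below the threshold, the uncertainty left by the residuals has bounded expected rank, however long the window. In Section V, we show that uncertainty of bounded rank must vanish, which proves (a). Part (b) is proved in Section VI. Examples follow in Section VII.

## II. The Model and the Dimension of the Noise

We write $\mathbb E$ for expectation, $H$ for entropy, and $h$ for differential entropy. The maximum norm is $|\cdot|$, and $B(a,\delta)$ is a closed ball in that norm. The Euclidean and spectral norms are $\|\cdot\|$.

### A. Data Matrices and States

The exact signal $w_t=(u_t,y_t)\in\mathbb R^m\times\mathbb R^l$ satisfies

$$\sum_{j=0}^nR_jw_{t-j}=0,\qquad R_0=(-D\;\;I_l).\tag{2}$$

A pure input delay can be absorbed by relabeling $u_t$. We observe $z_t=w_t+x_t$ for $1-n\le t\le p$, where $x_t=(x_t^u,x_t^y)$ is noise.

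*Assumption 1:* The components of the $x_t$, $t\in\mathbb Z$, are independent with common law $\mu$. This law has zero mean, variance $\nu^2>0$, and finite fourth moment.

Row $t$ of the $p\times q(n+1)$ matrix $E$ is $(w_t^\top,\dots,w_{t-n}^\top)$. The matrices $N$ and $M$ are formed in the same way from $x$ and $z$.

*Assumption 2:* The trajectory is deterministic, $E^\top E/p\to\Sigma\ne0$, and $\ker E=\ker\Sigma$ for all large $p$.

We call such a trajectory *admissible*, and put $r=\operatorname{rank}\Sigma$.

The state $s_t$ of the observer form has the blocks $s_t^{(i)}=\sum_{j=i}^nR_jw_{t+i-1-j}$, $1\le i\le n$. With $s_t^{(n+1)}=0$,

$$y_t=Du_t-s_t^{(1)},\qquad s_{t+1}^{(i)}=s_t^{(i+1)}+R_iw_t.\tag{3}$$

In these or any other state coordinates, the matrix with rows $s_t^\top$ equals $EK$ for a fixed matrix $K$.

An estimate of $E$ or $EK$ is *consistent* if its squared Frobenius error, divided by $p$, tends to zero in probability. An estimate of a subspace is consistent if the error of the orthogonal projector tends to zero in probability.

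The *residuals* depend on the noise alone:

$$\rho_t=\sum_{j=0}^nR_jz_{t-j}=\sum_{j=0}^nR_jx_{t-j}.\tag{4}$$

Let $\mathcal R$ be the σ-field generated by all of them, and put

$$\Lambda=\mathbb E\|x_0-\mathbb E[x_0|\mathcal R]\|^2 .$$

### B. Dimension

*Definition 1:* For $a$ with law $\mu$ and $d\ge0$, let

$$A_d(a)=\sup_{\delta>0}\frac{\mu(B(a,\delta))}{\delta^d},\qquad W_d(a,\varepsilon)=\sup_{\delta\ge\varepsilon}\Big(\frac\varepsilon\delta\Big)^d\frac{\mu(B(a,\delta))}{\mu(B(a,\varepsilon))}.$$

Set

$$d^-=\sup\{d:\mathbb E\log^+A_d<\infty\},\qquad d^+=\inf\{d:\sup_{0<\varepsilon\le1}\mathbb E\log W_d<\infty\}.$$

The law has *dimension* $d$ if $d^-=d^+=d$.

The two conditions bound $-\mathbb E\log\mu(B(a,\varepsilon))$ by $d\log(1/\varepsilon)+O(1)$, from below and from above respectively. Hence $d^-\le d^+$. Summing over intervals of length $\varepsilon$ gives $\mathbb E[\mu(B(a,\delta))/\mu(B(a,\varepsilon))]\le5\delta/\varepsilon$ for $\delta\ge\varepsilon$, so $d^+\le1$. Three classes of examples follow directly.

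1) A discrete law of finite entropy has dimension $0$, since $W_0\le1/\mu(\{a\})$.

2) An Ahlfors regular law, with $c\delta^d\le\mu(B(a,\delta))\le C\delta^d$ on its support for $\delta\le1$, has dimension $d$.

3) A law with a bounded density has dimension $1$.

### C. Averaging Over the Feedthrough Matrix

To prove statements for almost every $D$, we draw $D$ uniformly from an arbitrary unit cube in $\mathbb R^{l\times m}$, independently of the noise. For $v=(v^u,v^y)\ne0$,

$$\mathbb P(|R_0v|\le\varepsilon)\le C(\varepsilon/|v|)^l.\tag{5}$$

To see this, choose $c\ge1$ such that $|Dv^u|\le c|v^u|$ for all $v^u$ and all $D$ in the cube. If $|v^u|\ge|v|/(2c)$, integrate over the column of $D$ that multiplies the largest entry of $v^u$. Otherwise $|R_0v|\ge|v|/2$, and (5) is trivial.

## III. Estimation From the Discarded Part of the SVD

The part of $M$ that a truncated SVD discards is asymptotically free of signal. We use it as a reference for nonlinear noise cancellation, in the spirit of [11].

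Consider the functions $\cos(\sum_j\eta_j\theta_j)$ and $\sin(\sum_j\eta_j\theta_j)$ of a sequence of row vectors $(\eta_j)_{j\in\mathbb Z}$, where the $\theta_j$ are rational column vectors and only finitely many are nonzero. List them as $\psi_1,\psi_2,\dots$. Insert zero functions where necessary, so that $\psi_i$ involves only $|j|\le i$ and has $\sum_j\|\theta_j\|\le i$. Let $k=\lceil\log p\rceil$.

1) Let $\hat P$ project onto the right singular vectors of $M$ after the $r$th. Let $\hat\eta_t$ be row $t$ of $M\hat P$, and zero for $t\notin[1,p]$.

2) Form the $p\times k$ matrix with entries $\psi_i((\hat\eta_{t+j})_j)$. Subtract its column means, and call the result $F$.

3) Put $\hat\beta=(F^\top F/p+I/k)^{-1}F^\top M/p$ and $\hat E=M-F\hat\beta$.

**Theorem 2:** Under Assumptions 1 and 2, for every system (2), $\|\hat E-E\|_F^2/p$ converges in probability to a constant not exceeding $\min\{r\nu^2,(n+1)\Lambda\}$.

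*Proof:* Let $P$ project onto $\ker\Sigma$. For $t\in\mathbb Z$, let $N_t=(x_t^\top,\dots,x_{t-n}^\top)$ and $\eta_t=N_tP$. The rows $N_t$ are $n$-dependent with covariance $\nu^2I$, so Chebyshev's inequality gives

$$M^\top M/p=E^\top E/p+\nu^2I+O_P(p^{-1/2}).$$

The nonzero eigenvalues of $E^\top E/p$ stay away from zero. Hence $\|\hat P-P\|=O_P(p^{-1/2})$. Since $EP=0$, we get $\|M\hat P-NP\|_F=O_P(1)$.

Write $\tilde O$ for $O_P$ up to a fixed power of $k$. Let $f_t$ be the row with entries $\psi_i((\eta_{t+j})_j)$, $i\le k$, minus their expectations. Let $F_0$ have rows $f_1,\dots,f_p$. These rows are stationary and $(2k+n)$-dependent, with bounded entries of zero mean. The Lipschitz bounds on the $\psi_i$, the $2k$ boundary rows, and Chebyshev's inequality for the column means give $\|F-F_0\|_F=\tilde O(1)$.

By Chebyshev's inequality again, $F_0^\top F_0/p$, $F_0^\top N/p$, and $F_0^\top E/p$ are within $\tilde O(p^{-1/2})$ of their expectations. The last expectation is zero. The inverse in step 3 has norm at most $k$, so

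$$\hat\beta=\beta_k+\tilde O(p^{-1/2}),\qquad\beta_k=(\mathbb Ef_0^\top f_0+I/k)^{-1}\mathbb Ef_0^\top N_0 .$$

As $\hat E-E=N-F\hat\beta$, it follows that

$$\|\hat E-E\|_F^2/p=\mathbb E\|N_0-f_0\beta_k\|^2+o_P(1).$$

The matrix $\beta_k$ minimizes $\mathbb E\|N_0-f_0\beta\|^2+\|\beta\|_F^2/k$. The $\psi_i$ span a dense subspace of the square integrable functions of $\eta$. Comparison with any fixed finite combination of them shows that the limit is $\mathbb E\|N_0-\mathbb E[N_0|\eta]\|^2$.

This is at most $\mathbb E\|N_0-\eta_0\|^2=r\nu^2$. The rows of $(R_0\cdots R_n)$ lie in $\ker\Sigma$, so $\rho_t$ is a function of $\eta_t$. The limit is therefore also at most $(n+1)\Lambda$. ∎

Let $\hat\Pi$ project onto the first $r$ left singular vectors of $\hat E$. Then $\|(I-\hat\Pi)E\|\le2\|\hat E-E\|$. The largest canonical angle to the long space thus satisfies

$$\sin\theta_{\max}\le2\|\hat E-E\|/\sigma_r(E),\tag{6}$$

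where the singular value $\sigma_r(E)$ has order $\sqrt p$. The state sequence is estimated by $\hat EK$. Theorem 1(a) is now reduced to showing that $\Lambda=0$.

## IV. The Uncertainty Has Bounded Rank

Assume $d^+<l/q$. Choose $d<l/q$ with $\sup_\varepsilon\mathbb E\log W_d<\infty$, and put $\kappa=qd<l$. In this section $D$ is random, as in Section II-C.

Fix a window length $T$, and collect the residuals and the input noise in the matrices

$$\rho=(\rho_1\cdots\rho_T),\qquad U=(x_1^u\cdots x_T^u).$$

Then $\rho=Y-DU$, where $Y$ depends only on $x=(x_{1-n},\dots,x_T)$. Put $\xi=(D,\rho)$ and $\bar U=\mathbb E[U|\xi]$. The *uncertainty space* $S\subset\mathbb R^T$ is the range of

$$\mathbb E[(U-\bar U)^\top(U-\bar U)\mid\xi].$$

**Theorem 3:** For every $T$, we have $\mathbb E\dim S\le n\kappa/(l-\kappa)$.

The proof shows that, at small scales, the law of $\rho$ is spread evenly in the directions of $S$. Each dimension of $S$ then requires extra entropy, and only the $n$ noise samples before the window can supply it. The first step is related to the decomposability bundle of [2]. The entropy count uses the local entropy averages of [6]. No result of those papers is needed.

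### A. Small Translations Along the Uncertainty Space

**Lemma 1:** Let $F_\varepsilon(D,\rho)$ be uniformly bounded functions with Lipschitz constants $O(1/\varepsilon)$. Let $\omega$ be a bounded random $l\times T$ matrix whose rows lie in $S$ almost surely. Then

$$\mathbb E[F_\varepsilon(D,\rho+\varepsilon\omega)-F_\varepsilon(D,\rho)]\to0\qquad(\varepsilon\to0).$$

*Proof:* After mollifying at scale $\varepsilon^2$, we may assume that $F_\varepsilon$ is smooth. Let $(G_1,G_2)$ be any weak-\* limit point of $\varepsilon(\nabla_DF_\varepsilon,\nabla_\rho F_\varepsilon)$ in $L^\infty$ of the law of $\xi$.

Take $\chi$ smooth and compactly supported inside the cube, and $f$ bounded and measurable. Integration by parts in $D$, with $x$ fixed, gives

$$\mathbb E\big[\chi(D)f(x)\,\varepsilon(\nabla_DF_\varepsilon-\nabla_\rho F_\varepsilon U^\top)\big]=-\varepsilon\,\mathbb E[\nabla\chi(D)f(x)F_\varepsilon]\to0.$$

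Since $\chi$ and $f$ are arbitrary, $G_1(\xi)=G_2(\xi)U^\top$ almost surely. Subtracting the conditional expectation given $\xi$ yields $G_2(U-\bar U)^\top=0$. The rows of $G_2$ are therefore orthogonal to $S$. This holds for every limit point, so

$$\mathbb E\langle\varepsilon\nabla_\rho F_\varepsilon(\xi),\omega\rangle\to0.\tag{7}$$

Now partition the probability space into finitely many events $\Omega_i$, on each of which $\omega$ is within $\tau$ of a constant $\omega_i$. Up to an error $O(\tau)$, uniformly in $\varepsilon$, the expectation in the lemma equals

$$\sum_i\int_0^1\mathbb E\langle\varepsilon\nabla_\rho F_\varepsilon(D,\rho+\varepsilon s\omega_i),1_{\Omega_i}\omega\rangle\,ds.$$

Each integrand is bounded, and tends to zero by (7) applied to the translated functions and to $1_{\Omega_i}\omega$. Let $\tau\to0$. ∎

### B. The Entropy of One Noise Sample

Write $[v]_\varepsilon=\lfloor v/\varepsilon\rfloor$, componentwise. We use two elementary facts. A variable that is determined up to $C$ possibilities has conditional entropy at most $\log C$. An integer vector with bounded expected norm has bounded entropy.

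Let $L$ be a positive integer and $\sigma=L\varepsilon\le1$. For a cell $I$ of the $\sigma$-grid, let $H_I$ be the entropy of $[x_0]_\varepsilon$ given $x_0\in I$. Let $I_t$ be the cell containing $x_t$.

**Lemma 2:** With $C$ independent of $L$ and $\varepsilon$,

$$\mathbb E(H_{I_0}-\kappa\log L)^+\le C,\tag{8}$$

$$H([x_0]_\varepsilon\mid[R_0x_0]_\varepsilon,D)\le C.\tag{9}$$

*Proof:* Let $\pi(v)$ be the mass that the product law $\mu^q$ gives to the $\varepsilon$-cell containing $v$. Put

$$W(v)=\frac{\mu^q(B(v,\varepsilon))}{\pi(v)}\prod_{i=1}^qW_d(v_i,\varepsilon)\ge1.$$

The first factor has expectation at most $3^q$, so $\mathbb E\log W(x_0)\le C$. For $\delta\ge\varepsilon$,

$$\mu^q(B(v,\delta))\le W(v)(\delta/\varepsilon)^\kappa\pi(v).$$

Taking $\delta=\sigma$ gives $H_I\le\kappa\log L+\mathbb E[\log W(x_0)\mid x_0\in I]$, which proves (8).

Let $\pi_D(v)=\mu^q\{v':|R_0(v'-v)|\le\varepsilon\}$. By (5) and $\kappa<l$,

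$$\mathbb E_D\,\pi_D(v)\le C\sum_{i\ge0}2^{-il}\mu^q(B(v,2^i\varepsilon))\le CW(v)\pi(v).$$

Jensen's inequality in $D$ now gives

$$H([R_0x_0]_\varepsilon\mid D)\ge-\mathbb E\log\pi_D(x_0)\ge H([x_0]_\varepsilon)-C.$$

Since $H([R_0x_0]_\varepsilon\mid[x_0]_\varepsilon,D)\le C$, the chain rule gives (9). ∎

### C. Proof of Theorem 3

*The perturbation.* Place the vectors of the reduced row echelon basis of $S$ in a $T\times T$ matrix, with the vector whose leading one is in position $t$ in row $t$. Leave the other rows zero. Fix $c\ge1$, and also replace by zero every row of maximum norm greater than $c$.

The result $\Gamma$ is a measurable function of $\xi$. It is upper triangular, its diagonal entries are $0$ or $1$, and its rows lie in $S$. Since $\operatorname{tr}\Gamma$ increases to $\dim S$ as $c\to\infty$, it suffices to bound $\mathbb E\operatorname{tr}\Gamma$.

Fix an integer $L\ge2$. At scale $j\ge0$, put $\sigma=L^{-j}$ and $\varepsilon=\sigma/L$. Below, $C$ may depend on $T$, $c$, $\mu$, the cube, and the lagged coefficients, but not on $L$ or $j$.

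The σ-fields $\mathcal C_j$ generated by $(D,[x]_\sigma)$ increase to that of $(D,x)$. Take $\mathbb E[\Gamma|\mathcal C_j]$ and round its diagonal entries to $0$ or $1$. This gives $\mathcal C_j$-measurable upper triangular matrices $\Gamma_j$, bounded by $c$, with $\mathbb E|\Gamma_j-\Gamma|\to0$. Let $Z$ be an independent $l\times T$ matrix with independent entries uniform on $[0,1]$, and put

$$\tilde\rho=\rho+\sigma Z\Gamma_j.$$

We quantize with an independent dither $V$, uniform on a unit cube:

$$(Q^D,Q)=\lfloor(D,\rho)/\varepsilon+V\rfloor,\qquad Q^*=\lfloor Q/L\rfloor.$$

Let $\Delta_j=H(Q\mid Q^*,Q^D)$. Define $\tilde Q$, $\tilde Q^*$, and $\tilde\Delta_j$ in the same way from $\tilde\rho$. Finally, put

$$a_j=H([x_0]_\varepsilon\mid[x_0]_\sigma).$$

By (8), $a_j\le\kappa\log L+C$.

*Step 1: An upper bound for $\Delta_j$, on average.* Put $\Phi_j=H([\rho]_{L^{-j}}\mid D)$. Draw $D'$ from the conditional law of $D$ given $Q^D$, conditionally independently of everything else, and let $\rho'=Y-D'U$. Then $(D',\rho')$ has the law of $(D,\rho)$, and $|D-D'|\le2\varepsilon$. The integer matrix $Q-[\rho']_\varepsilon$ therefore has bounded expected norm. Hence

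$$H(Q\mid Q^D)=H(Q\mid Q^D,D')\le\Phi_{j+1}+C.$$

Also $H(Q^*\mid Q^D)\ge H(Q^*\mid D,V)\ge\Phi_j-C$. Thus $\Delta_j\le\Phi_{j+1}-\Phi_j+C$.

The matrix $\rho$ is a linear function of $T+n$ noise samples, with bounded coefficients. So $\Phi_J\le(T+n)\sum_{j<J}a_j+C$, and summation gives

$$\frac1J\sum_{j<J}\Delta_j\le\frac{T+n}J\sum_{j<J}a_j+C.\tag{10}$$

*Step 2: The perturbation adds almost no entropy.* Given $(Q^*,Q^D)$, the variable $Q$ has $L^{lT}$ possible values. Let $\bar\pi$ be the equal mixture of its conditional law and the uniform law on these values. For conditioning values of probability zero, take the uniform law. Regard $\bar\pi$ as a function of $(Q^D,Q)$, and set

$$F_\varepsilon(\xi)=-\mathbb E_V\log\bar\pi(\lfloor\xi/\varepsilon+V\rfloor).$$

This function lies between $0$ and $\log(2L^{lT})$. Because of the dither, its Lipschitz constant is $O(1/\varepsilon)$ for fixed $L$.

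By construction, $\mathbb EF_\varepsilon(D,\rho)\le\Delta_j+\log2$. By Gibbs' inequality, $\mathbb EF_\varepsilon(D,\tilde\rho)\ge\tilde\Delta_j$. Apply Lemma 1 with $\omega=LZ\Gamma$. Replacing $\Gamma$ by $\Gamma_j$ changes the expectation by $o(1)$. Hence, for fixed $L$,

$$\tilde\Delta_j\le\Delta_j+\log2+o(1)\qquad(j\to\infty).\tag{11}$$

*Step 3: A lower bound for $\tilde\Delta_j$.* Given $\mathcal C_j$, the matrix $\tilde\rho$ ranges over a set of diameter at most $C\sigma$, so $\tilde Q^*$ has at most $C$ values. Therefore

$$\tilde\Delta_j\ge H(\tilde Q\mid\tilde Q^*,\mathcal C_j,V)\ge H([\tilde\rho]_\varepsilon\mid\mathcal C_j)-C.$$

Condition on a value of $\mathcal C_j$. The noise samples $x_t$ and the columns $Z_t$ remain independent. Since $\Gamma_j$ is upper triangular,

$$\tilde\rho_t=R_0x_t+\sigma b_tZ_t+(\text{a function of earlier }x_s,Z_s),\qquad b_t=(\Gamma_j)_{tt}.$$

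Use the chain rule, conditioning the $t$th term on all earlier $x_s$ and $Z_s$. Up to a loss of $C$, the entropy of $[\tilde\rho]_\varepsilon$ is at least the sum of the entropies of $[R_0x_t+\sigma b_tZ_t]_\varepsilon$.

Let $\gamma_t$ be the entropy of $[R_0x_t]_\varepsilon$ under the present conditioning, so that $\gamma_t\le H_{I_t}+C$. If $b_t=0$, the $t$th term equals $\gamma_t$. If $b_t=1$, it is at least $l\log L$, since no cell has probability above $L^{-l}$. In both cases it is at least

$$\gamma_t+b_t(l-\kappa)\log L-(H_{I_t}-\kappa\log L)^+-C.$$

By (9), $\mathbb E\gamma_t\ge a_j-C$. Taking expectations and using (8), we find

$$\tilde\Delta_j\ge Ta_j+(l-\kappa)(\log L)\,\mathbb E\operatorname{tr}\Gamma_j-C.\tag{12}$$

*Conclusion.* Average (11) and (12) over $j<J$, insert (10), and let $J\to\infty$. The terms $Ta_j$ cancel, leaving

$$(l-\kappa)(\log L)\,\mathbb E\operatorname{tr}\Gamma\le n\kappa\log L+C.$$

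Divide by $\log L$, let $L\to\infty$, and then let $c\to\infty$. ∎

## V. Uncertainty of Bounded Rank Must Vanish

By (4), the samples $x_1,\dots,x_T$ are linear functions of $\rho$, $U$, and the $n$ preceding noise samples. Their conditional covariance given $\xi$ therefore has rank at most $m\dim S+nq$. Further conditioning cannot increase this rank.

Let $\mathcal R^-$ be generated by the $\rho_t$ with $t<0$. Shift the window so that it ends at time $-1$. Theorem 3, monotone convergence in $T$, and Fubini's theorem show that, for almost every fixed $D$,

$$k_0=\mathbb E\sup_T\operatorname{rank}\operatorname{Cov}(x_{-T},\dots,x_{-1}\mid\mathcal R^-)<\infty.\tag{13}$$

This alone is not an obvious reason for recovery. The products of adjacent terms in a sequence of independent fair signs also leave an uncertainty of rank one, and the global sign is never revealed. The next proof uses the additive form of (4) to exclude such behavior.

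**Theorem 4:** Under Assumption 1, every system (2) that satisfies (13) has $\Lambda=0$.

*Proof:* Let $\zeta_t$ be the state of Section II-A formed from $x$ in place of $w$. It depends only on noise before time $t$.

*Step 1: A criterion for recovery.* Let $v_t$ be a fixed scalar linear combination of $x_t,\dots,x_{t-n}$. We claim that $v_0$ is $\mathcal R$-measurable if

$$\operatorname{Cov}(v_s,v_0\mid\mathcal R)\to0\quad\text{in probability as }s\to-\infty.$$

Fix $\tau>0$ and an integer $J$, and consider the conditional covariance matrix of $v_s,v_{2s},\dots,v_{Js}$ given $\mathcal R$. Its expected rank is at most $k_0$. By stationarity, with probability tending to one, all its off-diagonal entries are smaller than $\tau/J$ in modulus. On that event its rank is at least the number of diagonal entries above $\tau$, by diagonal dominance. Hence

$$J\,\mathbb P(\operatorname{Var}(v_0|\mathcal R)>\tau)\le k_0.$$

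Since $J$ and $\tau$ are arbitrary, the claim follows.

*Step 2: A Fourier argument.* Fix a typical value of the past residuals, and write $\mathbb E'$ for expectation under the corresponding conditional law. Under this law, the noise from time $0$ on keeps its original distribution and is independent of the earlier noise. By (13), the constants and the components of the $x_t$, $t<0$, span a finite-dimensional subspace $\mathcal L$ of $L^2$. Write $\Pi f=\mathbb E'[f\mid\rho_0,\rho_1,\dots]$, which is a version of $\mathbb E[f|\mathcal R]$.

We claim that

$$f\in\mathcal L,\quad\Pi f=0\quad\Longrightarrow\quad\Pi(f\zeta_0)=0.\tag{14}$$

For $J\ge n$, write $(\rho_0,\dots,\rho_J)=\alpha+\beta$, where $\alpha=(\zeta_0,0,\dots,0)$ and $\beta$ depends only on the noise from time $0$ on. Put

$$\varphi(\theta)=\mathbb E'[fe^{i\theta\cdot\alpha}],\qquad\psi(\theta)=\mathbb E'e^{i\theta\cdot\beta}.$$

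The function $\varphi$ is continuously differentiable, and $\psi$ is continuous. If $\Pi f=0$, independence gives $\varphi\psi\equiv0$. Then $\varphi$ vanishes on the open set $\{\psi\ne0\}$, and so does its gradient. Hence $\psi\nabla\varphi\equiv0$, that is,

$$\mathbb E'[f\alpha\,e^{i\theta\cdot(\alpha+\beta)}]=0\quad\text{for all }\theta.$$

Thus $\mathbb E'[f\zeta_0\mid\rho_0,\dots,\rho_J]=0$. Letting $J\to\infty$ proves (14).

*Step 3: The state is recovered.* By (14), the kernel of the seminorm $\mathbb E'|\Pi f|$ on $\mathcal L$ is contained in that of $\mathbb E'|\Pi(f\zeta_0)|$. As $\mathcal L$ is finite dimensional,

$$\mathbb E'|\Pi(f\zeta_0)|\le C'\,\mathbb E'|\Pi f|\qquad(f\in\mathcal L),\tag{15}$$

where the finite constant $C'$ depends on the past residuals.

Let $v_t$ be a component of $\zeta_t$. For $s\le0$, put $f_s=v_s-\mathbb E[v_s|\mathcal R^-]$, which belongs to $\mathcal L$. By stationarity, $\Pi f_s$ has the same unconditional law as

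$$\mathbb E[v_0|\mathcal R]-\mathbb E[v_0\mid\rho_t,\ t<-s].$$

This tends to zero in $L^2$ as $s\to-\infty$, by martingale convergence. By (15), $\Pi(f_sv_0)\to0$ in probability. Therefore

$$\operatorname{Cov}(v_s,v_0|\mathcal R)=\Pi(f_sv_0)-(\Pi f_s)(\Pi v_0)\to0$$

in probability. By Step 1, every $\zeta_t$ is $\mathcal R$-measurable.

*Step 4: The noise is recovered.* We have $R_0x_t=\rho_t-\zeta_t^{(1)}$, and $R_ix_t=\zeta_{t+1}^{(i)}-\zeta_t^{(i+1)}$ for $1\le i\le n$. So, up to null sets, $\mathcal R$ is generated by the vectors $(R_0x_t,\dots,R_nx_t)$, $t\in\mathbb Z$. Each of these depends on a single noise sample. The $x_t$ are thus conditionally independent given $\mathcal R$, and Step 1 applies to each of their components. ∎

Theorems 2–4 and (6) prove Theorem 1(a).

## VI. A Lower Bound for All Estimators

We now assume $d^->l/q$ and prove Theorem 1(b).

### A. Reduction to a Scalar Signal

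Let $K$ be a fixed matrix, and let $\Pi_K$ project onto the column space of $EK$. Every column of $N$ has covariance $\nu^2I_p$, so $\|\Pi_KN\|_F=O_P(1)$. If $\hat\Pi_K$ is a consistent estimate of $\Pi_K$, then

$$\|\hat\Pi_KMK-EK\|_F\le\|\hat\Pi_K-\Pi_K\|\,\|MK\|_F+\|\Pi_KNK\|_F=o_P(\sqrt p).$$

A consistent estimate of the subspace therefore gives one of the matrix.

Let $b^\top$ be a nonzero row of one of $R_1,\dots,R_n$, or any nonzero row vector if they all vanish. This choice does not depend on $D$. By (3), a consistent estimate of any object in Theorem 1(b) yields estimates of $b^\top w_t$, and hence of $b^\top x_t$, for $1\le t<p$. Their average squared error tends to zero in probability. We show that this is impossible.

### B. The Entropy Hidden From One Residual

The following is a variant of the classical energy argument for projections [9, Ch. 9].

Since $d^->0$, the law $\mu$ has no atoms, and neither has the law of $b^\top x_0$. Divide the line at its dyadic quantiles into $2^k$ intervals of equal probability. Let the label $\ell_k(v)$ be the index of the interval containing $b^\top v$.

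**Lemma 3:** For almost every $D$, the entropy $h(R_0x_0\mid\ell_k(x_0))$ is finite for all $k$, and

$$H(\ell_k(x_0))+h(R_0x_0\mid\ell_k(x_0))\to\infty.\tag{16}$$

*Proof:* Put

$$J_k(v)=\int1\{\ell_k(v')=\ell_k(v)\}\,|v-v'|^{-l}\,d\mu^q(v').$$

Choose $d>l/q$ with $\mathbb E\log^+A_d<\infty$. Summation over dyadic balls gives $J_0(v)\le1+C\prod_iA_d(v_i)$, so $\mathbb E\log(1+J_0(x_0))<\infty$. By dominated convergence, $J_k(v)$ decreases to zero for $\mu^q$-almost every $v$.

Define

$$\phi_k(D,v)=\liminf_{\varepsilon\to0}\,(2\varepsilon)^{-l}\mu^q\{v':\ell_k(v')=\ell_k(v),\ |R_0(v'-v)|\le\varepsilon\}.$$

By (5) and Fatou's lemma, $\mathbb E_D\phi_k(D,v)\le CJ_k(v)$. Jensen's inequality and Fubini's theorem now show that, for almost every $D$,

$$\mathbb E\log(1+\phi_0(D,x_0))<\infty,\qquad\phi_k(D,x_0)\downarrow0\ \text{ almost surely}.$$

Fix such a $D$. A finite measure whose lower derivative with respect to Lebesgue measure is finite at almost all of its own points is absolutely continuous [9, Th. 2.12]. Hence $R_0x_0$ has a density. By Lebesgue differentiation, $\phi_k(D,x_0)$ is the joint density of $(\ell_k(x_0),R_0x_0)$ at the observed point.

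The left side of (16) thus equals $-\mathbb E\log\phi_k(D,x_0)$. It is bounded below by the logarithmic moment above, and it is not $+\infty$ because the variance is finite. By monotone convergence, it tends to infinity. ∎

### C. Proof of Theorem 1(b)

Fix $D$ as in Lemma 3. With $\mathsf z$ the backward shift, write $\sum_jR_j\mathsf z^j=(-P(\mathsf z)\;\;Q(\mathsf z))$, so that $P(0)=D$ and $Q(0)=I_l$. Draw the trajectory at random as

$$w=G(\mathsf z)e,\qquad G=\begin{pmatrix}(\det Q)I_m\\(\operatorname{adj}Q)P\end{pmatrix},\qquad G(0)=\begin{pmatrix}I_m\\D\end{pmatrix},$$

where $e$ is standard Gaussian white noise in $\mathbb R^m$, independent of $x$. This trajectory satisfies (2). It is stationary and ergodic, and so it is almost surely admissible. An estimator that is consistent at every admissible trajectory is therefore consistent under this prior, by dominated convergence.

Let $z$ denote all $p'=p+n$ observations, and let $\ell$ denote the labels $\ell_k(x_t)$ at the same times. Then $h(z)\le p'h_0$, where $h_0$ is the entropy of a Gaussian vector with the covariance of $z_0$.

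Apply the chain rule to $h(z|\ell)$, and condition the $t$th term further on all $x_s$ and $e_s$ with $s<t$. This gives

$$h(z|\ell)\ge p'\,h(x_0+G(0)e_0\mid\ell_k(x_0))\ge p'\big[h(R_0x_0\mid\ell_k(x_0))+h(e_0)\big].$$

For the second inequality, note that the map $(u,y)\mapsto(u,y-Du)$ has determinant one and sends $x_0+G(0)e_0$ to $(x_0^u+e_0,R_0x_0)$. It follows that

$$H(\ell|z)=H(\ell)-h(z)+h(z|\ell)\ge p'\big[H(\ell_k(x_0))+h(R_0x_0\mid\ell_k(x_0))+h(e_0)-h_0\big].$$

By (16), we can fix $k$ such that $H(\ell|z)\ge p'$ for every $p$.

Suppose that the estimates of $b^\top x_t$ from Section VI-A existed. The finitely many interval boundaries have probability zero, so the expected fraction of wrongly estimated labels would tend to zero. Fano's inequality would then give $H(\ell|z)=o(p)$, a contradiction. ∎

## VII. Examples

### A. Binary Noise

Let $y_t=\frac12y_{t-1}+\frac14u_t$, and let the noise take the values $\pm1$ with equal probability. Then

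$$\rho_t=x_t^y-\tfrac12x_{t-1}^y-\tfrac14x_t^u.$$

The eight sign patterns give eight different values of $\rho_t$. The signals and the state can therefore be recovered exactly from the data and the model, at any signal-to-noise ratio. By Theorem 2, they are recovered asymptotically when the model is unknown. The noise satisfies all the assumptions of [4], and the SVD retains the bias (1).

An exceptional set of matrices $D$ does occur. For $y_t=u_t$ with the same noise, the residual does not distinguish $x_t=(1,1)$ from $x_t=(-1,-1)$.

### B. Crossing the Threshold

Let $\mu$ be the law of $\sum_{k\ge0}\pm\beta^k$, with independent fair signs and $0<\beta\le\frac12$. This law is Ahlfors regular of dimension $\log2/\log(1/\beta)$. For almost every $D$, consistent estimation is possible when $\beta<2^{-q/l}$ and impossible when $\beta>2^{-q/l}$.

With one input and one output, the transition is at $\beta=\frac14$ for every lag $n$. For $n=4$, the single-residual criterion of Section I reaches only $\beta<2^{-10}$. The middle-third Cantor law, $\beta=\frac13$, is above the threshold with one input and one output, and below it with one input and two outputs.

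### C. Noise With a Smooth Density

Take a system and a law $\mu$ with $\Lambda=0$, and add independent Gaussian noise of variance $\tau^2$ to each channel. The new law has a smooth bounded density, so it lies above the threshold.

Under the original law, $x_0$ can be approximated in mean square by Lipschitz functions of finitely many residuals. Applying the same functions to the new residuals shows that the new value of $\Lambda$ tends to zero with $\tau$. By Theorem 2 and (6), so do the asymptotic canonical angles of our estimator, at any fixed admissible trajectory. The angles (1) stay bounded away from zero. The SVD can thus be improved by an arbitrarily large factor even for noise with a smooth density.

## VIII. Conclusions

For independent identically distributed noise whose law has a dimension, and for almost every feedthrough matrix, the long space and the state sequence can be estimated consistently below dimension $l/q$, and not above it. Above the threshold, the asymmetry described in [4] holds for every estimator. Below it, the part of the data that the SVD discards contains enough information to remove the bias completely.

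We have not treated laws with $d^-\le l/q\le d^+$, which include the critical case. The proof gives no rate of convergence. Our estimator also uses data on both sides of each time instant, and we do not know whether a causal filter reaches the same threshold.

## References

[1] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler, "Lossless analog compression," *IEEE Trans. Inform. Theory*, vol. 65, no. 11, pp. 7480–7513, 2019.

[2] G. Alberti and A. Marchese, "On the differentiability of Lipschitz functions with respect to measures in the Euclidean space," *Geom. Funct. Anal.*, vol. 26, pp. 1–66, 2016.

[3] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020; arXiv:1811.05959.

[4] B. De Moor, "The singular value decomposition and long and short spaces of noisy matrices," *IEEE Trans. Signal Processing*, vol. 41, no. 9, pp. 2826–2838, 1993.

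[5] R. Guidorzi, R. Diversi, and U. Soverini, "Optimal errors-in-variables filtering," *Automatica*, vol. 39, pp. 281–289, 2003.

[6] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. Math.*, vol. 175, pp. 1001–1059, 2012.

[7] S. P. Lalley and A. B. Nobel, "Denoising deterministic time series," arXiv:nlin/0604052, 2006.

[8] I. Markovsky and B. De Moor, "Linear dynamic filtering with noisy input and output," *Automatica*, vol. 41, pp. 167–171, 2005.

[9] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge: Cambridge University Press, 1995.

[10] E. Tasso, "Besicovitch-Federer projection theorem for measures," arXiv:2511.12636, 2025.

[11] B. Widrow *et al.*, "Adaptive noise cancelling: Principles and applications," *Proc. IEEE*, vol. 63, no. 12, pp. 1692–1716, 1975.

[12] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inform. Theory*, vol. 56, no. 8, pp. 3721–3748, 2010.
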